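# An Exact Modular Criterion for the Consistency of Non-Terminating Type Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haskell's type functions are defined by equations that may repeat variables, overlap and, under `UndecidableInstances`, fail to terminate. Type safety requires that these equations never identify distinct type constructors. We introduce the *Clash Condition*, which is decidable in polynomial time for finite programs. Every program that satisfies it is consistent and has unique normal forms, with no assumption of termination. The condition is exact for *modules*, that is, when the functions called on right-hand sides are left for a client to define. Whenever it fails, some finite, left-linear, non-overlapping client makes one ground type reduce to two distinct constants. We also show that the published reduction rule for closed type families is inconsistent, even for left-linear equations, which refutes a conjecture of Eisenberg et al. We give a consistent replacement and, for exhaustive families, determine the largest safe set of reductions. The setting is the type equality of System FC with quantified types, without kinds or injectivity annotations.

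**Keywords:** type functions, closed type families, consistency, termination, unique normal forms

## 1 Introduction

Type functions, also called type families (Schrijvers et al. 2008), let a Haskell programmer compute with types by writing equations. For example, conjunction can be defined by

```
And False b = False      And True b = b      And a a = a
```

The Glasgow Haskell Compiler (GHC) turns such equations into axioms of its core language, System FC (Sulzmann et al. 2007). Type safety of that language depends on *consistency*: the axioms must not prove an equality such as `Int ~ Bool`.

The usual route to consistency is through confluence, and the usual route to confluence is through termination. The flag `UndecidableInstances` switches the termination check off. For type classes, translated to Constraint Handling Rules (CHR), Duck, Haemmerlé and Sulzmann (2014) showed that consistency and uniqueness of answers survive if the program is range-restricted, locally confluent and terminating on ground goals. They asked how far their results carry over to type functions.

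The difficulty is that a type function need not terminate even on ground goals. With `Loop = [Loop]`, the type `Loop` behaves like an infinite type. Eisenberg et al. (2014) therefore compare the equations of a closed type family by unification over infinite types. They prove consistency for terminating programs and conjecture it in general.

The conjecture is false. Consider the following program, in which no left-hand side repeats a variable.

```
type family Imp a b where { Imp True False = False; Imp a b = True }
type family B u v   where B u v = Imp (Imp (B u v) v) (Imp u False)
type family U       where U = B U False
type family V       where V = B True V
```

A type `Imp t t` can never match the first equation, so their rule reduces it to `True`. Writing β for `B U False` and γ for `B True V`, we find

```
U ↣ β ↣ Imp (Imp β False) (Imp U False) ↣ Imp (Imp β False) (Imp β False) ↣ True
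V ↣ γ ↣ Imp (Imp γ V) (Imp True False) ↣* Imp (Imp γ γ) False ↣* False
```

The goal `B U V` reduces to β if we evaluate `V`, and to γ if we evaluate `U`. It therefore has both answers, `True` and `False`.

So some overlaps are fatal, while others, like those of `And`, turn out to be harmless. This paper determines where the boundary lies. Say that two terms *clash* if they carry different symbols at some position. The Clash Condition requires that whenever instances of two right-hand sides clash, the corresponding instances of the left-hand sides clash too. We prove the following.

- Programs that satisfy the Clash Condition are consistent and have unique answers, whether or not they terminate (Section 3).
- A module is consistent with all finite left-linear, non-overlapping clients *if and only if* it satisfies the Clash Condition. If it does not, a terminating client together with the single equation `Loop = [Loop]` derives a contradiction (Section 4).
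- The condition is decidable in polynomial time for finite programs (Section 5).
- Closed type families admit a reduction rule that is consistent without termination and retains all reductions on function-free ground arguments. Each exhaustive family has a largest safe set of reductions (Section 6).

Section 2 fixes the definitions. Section 7 discusses earlier work and the limits of these results.

## 2 Type Functions

We assume disjoint sets of *constructors* $C, D$ and *function symbols* $F, G$, each with a fixed arity. There are countably infinitely many constructors of every arity. Among them are the constants $0$ and $1$ and the list constructor $[\cdot]$. Arrow types and type application count as binary constructors. Types are given by
$$t ::= x \mid C\,t\ldots t \mid F\,t\ldots t \mid \forall x.\,t .$$
A *term* is a type without $\forall$. A *pattern* is a term without function symbols, and a *value* is a ground pattern. The *linearization* of a term replaces each variable occurrence by a separate fresh variable.

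An *equation* for $F$ has the form $F\,p_1\ldots p_n = r$, where the $p_i$ are patterns and $r$ is a term whose variables occur in the $p_i$. It is *left-linear* if no variable is repeated on the left. A *program* $P$ is a possibly infinite set of equations. It is *orthogonal* if it is left-linear and the left-hand sides of distinct equations, renamed apart, do not unify. We write $\rightarrowtail$ for rewriting with the equations from left to right.

*Provable equality* $\approx_P$ is the least congruence on types that contains all instances of the equations and is closed under decomposition:
$$\frac{C\,s_1\ldots s_n \approx_P C\,t_1\ldots t_n}{s_i \approx_P t_i}
\qquad\qquad
\frac{\forall x.\,s \approx_P \forall x.\,t}{s[u/x] \approx_P t[u/x]}$$
These are the coercion rules of System FC without kinds or local assumptions. A program $P$

- is *consistent* if it proves no equality $C\,\bar s \approx_P D\,\bar t$ with $C \neq D$, and no equality $C\,\bar s \approx_P \forall x.\,t$;
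- has *unique answers* if any two terms in normal form that are convertible, by rewrite steps between terms in either direction, are identical.

Two terms *clash* if at some position both carry a symbol and the two symbols differ. Function symbols count as symbols here, and variables do not. Thus $F\,x\,x$ does not clash with $F\,0\,1$, although the two do not unify.

**Definition (Clash Condition).** Equations $l = r$ and $l' = r'$ *agree* if, for all substitutions $\theta, \theta'$ of patterns for variables,
$$r\theta \text{ clashes with } r'\theta' \quad\Longrightarrow\quad l\theta \text{ clashes with } l'\theta' .$$
A program satisfies the *Clash Condition* if any two of its equations agree.

The equations for `And` agree. The equations $E\,x\,x = 0$ and $E\,0\,1 = 1$ do not. Neither do $H\,x\,y\,y = x$ and $H\,x\,x\,y = y$, as the instances $H\,0\,y\,y = 0$ and $H\,x\,x\,1 = 1$ show.

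Adding constructors does not affect agreement, because the new constructors in a counterexample can be renamed to unused old ones. We may therefore introduce new constants freely.

Following Eisenberg et al., two equations are *compatible* if, after renaming apart, every unifier of their left-hand sides makes their right-hand sides equal.

**Proposition 1.**

1. Every equation agrees with itself, and agreement is inherited by pattern instances.
2. Equations whose left-hand sides clash agree. This includes equations for different functions, and distinct equations of an orthogonal program.
3. Left-linear equations agree if and only if they are compatible.

*Proof.* If $r\theta$ and $r\theta'$ clash, then so do $\theta(x)$ and $\theta'(x)$ for some variable $x$ of $r$, and $x$ occurs in $l$. The rest of (1) and (2) is immediate.

For (3), suppose the most general unifier leaves the right-hand sides different. Instantiating its variables by distinct new constants refutes agreement. Conversely, suppose the equations are compatible and $l\theta$, $l'\theta'$ do not clash. Overlay these two terms. By linearity the result is $l\nu = l'\nu$ for some $\nu$ whose bindings contain every symbol of the corresponding bindings of $\theta$ and $\theta'$. Then $r\nu = r'\nu$ contains every symbol of $r\theta$ and of $r'\theta'$ at its position, so these do not clash. ∎

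## 3 Consistency and Uniqueness of Answers

### 3.1 Consistency

**Theorem 1 (Consistency).** *If $P$ satisfies the Clash Condition, then $P$ is consistent, and distinct values are not provably equal.*

We build a model in partial trees. Let $\mathcal T$ be the set of finite and infinite trees whose nodes are labelled by constructors, or by a label $\forall$ whose children are indexed by $\mathbb N$. Any subtree may be missing, in which case we write $\bot$.

Identify a tree with its set of labelled positions, and let $\sqsubseteq$ be inclusion. A tree is *finite* if this set is finite. There are countably many finite trees, and every tree is the directed union of the finite trees below it. A set of trees has a least upper bound, namely its union, exactly when no two of its members clash.

A *valuation* $\sigma$ maps variables to $\mathcal T$, and is *finite* if all its values are. For a term $r$, the substitution instance $r\sigma$ is a tree that may also carry finitely many function symbols. We call such trees *mixed* and order them in the same way.

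The proof of Theorem 1 rests on the following lemma.

**Lemma 1.** *Let $l = r$ and $l' = r'$ agree, and let $\sigma, \sigma'$ be valuations.*

- *(a) If $l\sigma$ and $l'\sigma'$ do not clash, then $r\sigma$ and $r'\sigma'$ do not clash.*
- *(b) If $l'\sigma' \sqsubseteq l\sigma$, then $r'\sigma' \sqsubseteq r\sigma$.*

*Proof.* (a) A clash on the right is already present for some finite valuations below $\sigma$ and $\sigma'$. Lowering valuations creates no clash on the left, so we may assume both are finite. Replace $\forall$ by an unused constructor of sufficiently large arity, and $\bot$ by a variable. This gives pattern substitutions with the same clashes, and agreement applies.

(b) Otherwise take a topmost position at which $r'\sigma'$ has a label $f$ that $r\sigma$ does not have. At this position $r\sigma$ has another label or $\bot$. Let $\sigma^+$ be $\sigma$ with every $\bot$ replaced by a constant different from $f$. Then $r\sigma^+$ clashes with $r'\sigma'$, although $l'\sigma' \sqsubseteq l\sigma^+$. This contradicts (a). ∎

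*Proof of Theorem 1.* An *interpretation* $I$ assigns a continuous map $\mathcal T^n \to \mathcal T$ to each $n$-ary function symbol. Define $[\![t]\!]_I\sigma$ by letting constructors build nodes and function symbols act through $I$. For quantifiers, fix an enumeration $d_0, d_1, \ldots$ of the finite trees. Let $[\![\forall x.\,t]\!]_I\sigma$ be the $\forall$-node whose $i$-th child is $[\![t]\!]_I\,\sigma[x \mapsto d_i]$. The value of a type is continuous in $\sigma$ and monotone in $I$, and the usual substitution lemma holds.

A mixed tree $u$ has a value $[\![u]\!]_I$, obtained by evaluating its function symbols from the bottom up. This value is monotone in $u$, and $[\![r]\!]_I\sigma = [\![r\sigma]\!]_I$ for every term $r$. Put
$$\Phi(I)(F)(\bar d) \;=\; \bigsqcup\,\{\, [\![r\sigma]\!]_I \;:\; (l = r) \in P,\ \sigma \text{ finite},\ l\sigma \sqsubseteq F\,\bar d \,\}.$$

This upper bound exists. If $l\sigma$ and $l'\sigma'$ both lie below $F\,\bar d$, then $r\sigma$ and $r'\sigma'$ have a union $u$ by Lemma 1(a). Their values lie below $[\![u]\!]_I$ and hence do not clash. The map $\Phi(I)(F)$ is continuous because each $l\sigma$ is finite. As $\Phi$ is monotone on the complete partial order of interpretations, it has a least fixed point, which we now call $I$.

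Let $(l = r) \in P$ and let $\sigma$ be finite. Then $[\![l]\!]_I\sigma$ is the union of the trees $[\![r'\sigma']\!]_I$ with $(l' = r') \in P$, $\sigma'$ finite and $l'\sigma' \sqsubseteq l\sigma$. One of these is $[\![r\sigma]\!]_I$, and by Lemma 1(b) all the others lie below it. Hence $[\![l]\!]_I\sigma = [\![r]\!]_I\sigma$. By continuity this holds for every valuation.

Having equal values under all valuations is therefore a congruence that contains the instances of $P$. It is closed under the first decomposition rule because constructors are injective on $\mathcal T$. If $\forall x.\,s$ and $\forall x.\,t$ have equal values, then $s$ and $t$ have equal values for every finite value of $x$. By continuity they do so for every value of $x$, which gives the second rule.

So provably equal types have equal values. Types with distinct constructors, or a constructor and $\forall$, at the root have distinct values. Finally, each value denotes itself. ∎

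### 3.2 Uniqueness of Answers

An answer may contain a stuck function application, and the model need not distinguish such answers. We separate them one at a time, using semantic labelling (Zantema 1995).

**Theorem 2 (Uniqueness of Answers).** *If $P$ satisfies the Clash Condition, then $P$ has unique answers.*

*Proof.* Let $s$ and $t$ be convertible normal forms. Replacing variables by distinct new constants, we may assume that the whole conversion is ground. We show $s = t$ by induction on the number of function symbol occurrences in $s$ and $t$, for all programs at once. If there are none, Theorem 1 applies. Otherwise $s$ or $t$ has a subterm $F\,\bar v$ whose arguments are values.

Let $I$ be the model of $P$ constructed above. For a term $u$ and a valuation $\alpha$, obtain $\mathit{lab}_\alpha(u)$ as follows. In each subterm $G\,\bar u$, replace $G$ by a new function symbol $G_{\bar c}$, where $\bar c = [\![\bar u]\!]_I\alpha$. Let
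$$P^I = \{\, \mathit{lab}_\alpha(l) = \mathit{lab}_\alpha(r) \;:\; (l = r) \in P,\ \alpha \text{ a valuation} \,\}.$$
A rewrite step does not change the value of the rewritten subterm, so it does not change the labels around it. Hence $\mathit{lab}(s)$ and $\mathit{lab}(t)$ are convertible in $P^I$.

We claim that $P^I$ satisfies the Clash Condition. Take two of its equations for the same symbol $G_{\bar c}$, arising from $(l = r, \alpha)$ and $(l' = r', \alpha')$. Then $l\alpha = G\,\bar c = l'\alpha'$. Lemma 1(b), used in both directions, gives $r\alpha = r'\alpha'$. So wherever $r$ and $r'$ both carry a function symbol, it is the same symbol and receives the same label. A clash between pattern instances of the labelled right-hand sides is thus a clash between the unlabelled ones. By agreement it yields a clash between the arguments on the left. This proves the claim.

The program $P^I$ has no equation for $F_{\bar v}$, since otherwise $F\,\bar v$ would be a redex of $P$. For a new constant $K$, the program $P' = P^I \cup \{F_{\bar v}\,\bar v = K\}$ therefore satisfies the Clash Condition too.

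Obtain $s'$ and $t'$ from $\mathit{lab}(s)$ and $\mathit{lab}(t)$ by replacing every occurrence of $F_{\bar v}\,\bar v$ by $K$. They are convertible in $P'$ and together have fewer function symbols. Erasing labels and replacing $K$ by $F\,\bar v$ maps them back to $s$ and $t$, and maps redexes of $P^I$ to redexes of $P$. So $s'$ and $t'$ are normal forms of $P'$. By induction $s' = t'$, and hence $s = t$. ∎

## 4 Necessity of the Clash Condition

A compiler checks the equations of a function without relying on the definitions of the functions they call. Those may be supplied later, and may call back. We model this situation as follows.

A *module* is a program $M$ with finitely many function symbols, in which no function that has an equation occurs on a right-hand side. The functions on right-hand sides are its *imports*. A *client* of $M$ is a program with no equations for the functions defined by $M$. A client may define the imports and may call the functions of $M$.

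Any program with finitely many function symbols becomes a module if each $G$ on a right-hand side is renamed to a fresh $G'$. The client $G'\,\bar x = G\,\bar x$ restores the original calls. This renaming does not affect the Clash Condition.

Our main result is that the condition is exactly what such a check must enforce.

**Theorem 3 (Characterization).** *For a module $M$ the following are equivalent.*

1. *$M$ satisfies the Clash Condition.*
2. *$M \cup Q$ is consistent and has unique answers, for every client $Q$ that satisfies the Clash Condition.*
3. *$M \cup Q$ is consistent for every finite orthogonal client $Q$.*
4. *For no finite orthogonal client $Q$ does a ground term rewrite in $M \cup Q$ to both $0$ and $1$.*

*If (1) fails, a client refuting (4) can be chosen so that $M \cup Q$ terminates once the equation $\mathit{Loop} = [\mathit{Loop}]$ is removed.*

We call such modules *safe*. The proof uses two lemmas. The first turns an arbitrary disagreement into a rudimentary equality test. The second derives a contradiction from that test.

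**Lemma 2.** *Let $M$ be a module that violates the Clash Condition. There are a finite orthogonal client $Q$ and a term $e(y,z)$ such that the call graph of $M \cup Q$ is acyclic and*
$$e(t,t) \rightarrowtail^* 0 \ \text{ for every term } t, \qquad\qquad e(0,1) \rightarrowtail^* 1 .$$

*Proof.* Take instances of two equations that witness disagreement. Identify all their variables with a single variable $x$, which changes no clash. We obtain instances
$$F\,\bar p(x) = r(x) \qquad\text{and}\qquad F\,\bar q(x) = r'(x)$$
in which $r$ and $r'$ clash but $\bar p$ and $\bar q$ do not. We build $Q$ in four steps. Apart from the imports, every function it defines is fresh.

*Step 1: observing the results.* For each import $G$ add $G\,\bar x = \hat G\,\bar x$, where the $\hat G$ are distinct constructors not occurring in $r$ or $r'$. These equations rewrite $r$ and $r'$ to patterns that still clash. Add two equations for a unary function $\mathit{Obs}$, sending the linearizations of these patterns to $0$ and $1$ respectively. Write $h(\bar t)$ for $\mathit{Obs}\,(F\,\bar t)$. For every term $t$,
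$$h(\bar p(t)) \rightarrowtail^* 0, \qquad\qquad h(\bar q(t)) \rightarrowtail^* 1. \tag{1}$$

*Step 2: selectors.* We use the following device three times. Given ground terms $t_1, \ldots, t_k$, take a fresh $k$-ary function $W$ with equations $W\,\varepsilon_i = t_i$. Here $\varepsilon_i$ is the tuple with $1$ in place $i$ and $0$ elsewhere. Let $w_i(y,z)$ be $W$ applied to $z$ in place $i$ and to $y$ elsewhere. Then
$$w_i(t,t) = W\,t\ldots t \ \text{ for all } i, \qquad\qquad w_i(0,1) \rightarrowtail t_i .$$
The selectors are thus identical on the diagonal, and take prescribed values at $(0,1)$.

*Step 3: merging $0$ and $1$.* Since $\bar p$ and $\bar q$ do not clash, some tuple of values $\bar g$ is an instance of both their linearizations. Apply Step 2 to the values that $\bar g$ has at the occurrences of $x$ in $\bar p$. Put the resulting selectors at those occurrences, apply $h$, and call the result $b_0(y,z)$. Construct $b_1(y,z)$ from $\bar q$ in the same way. Let $\top$ denote the ground term $h(\bar g)$. By (1), for $i \in \{0,1\}$ and every $t$,
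$$b_i(t,t) \rightarrowtail^* i, \qquad\qquad b_i(0,1) \rightarrowtail^* \top. \tag{2}$$

*Step 4: passing from $\bar p$ to $\bar q$.* As they do not clash, $\bar p$ and $\bar q$ consist of a common constructor context with holes of two kinds.

- In hole $i$ of the first kind ($1 \le i \le m$), $\bar p$ has a non-variable pattern $s_i(x)$ and $\bar q$ has $x$.
- In hole $j$ of the second kind ($1 \le j \le k$), $\bar p$ has $x$ and $\bar q$ has a pattern $s'_j(x)$, possibly $x$ itself.

Add a $2m$-ary function $J$ with equations $J\,\varepsilon_i\,x_1\ldots x_m = x_i$ for $1 \le i \le m$. Define the ground term
$$X = J\;\top\ldots\top\;s_1(0)\ldots s_m(0).$$
Apply Step 2 to $0, s'_1(X), \ldots, s'_k(X)$, obtaining selectors $w_0, w_1, \ldots, w_k$. Fill hole $j$ of the second kind with $w_j$. Fill hole $i$ of the first kind with
$$u_i = J\;b_0\ldots b_1\ldots b_0\;s_1(w_0)\ldots s_m(w_0),$$
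where $b_1$ stands in place $i$. All these are terms in $y$ and $z$. Let $e(y,z)$ be $h$ applied to the filled context.

At $(t,t)$, all the $w_j$ are one term $Y$. By (2),
$$u_i(t,t) \rightarrowtail^* J\,\varepsilon_i\,s_1(Y)\ldots s_m(Y) \rightarrowtail s_i(Y).$$
Hence $e(t,t) \rightarrowtail^* h(\bar p(Y)) \rightarrowtail^* 0$.

At $(0,1)$, we have $w_0 \rightarrowtail 0$ and $w_j \rightarrowtail s'_j(X)$ for $j \ge 1$. By (2), every $u_i$ rewrites to $X$. Hence $e(0,1) \rightarrowtail^* h(\bar q(X)) \rightarrowtail^* 1$.

All added equations are left-linear, and any two of their left-hand sides clash. The functions of $M$ call only imports. The last selector function calls only $J$, $\mathit{Obs}$ and $F$. No other function makes a call, so the call graph is acyclic. ∎

**Lemma 3.** *With $M$, $Q$ and $e$ as in Lemma 2, add the following equations for fresh functions:*
$$\begin{aligned}
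B\,[k]\,u\,v &= e\big(e(B\,k\,u\,v,\ v),\ e(u,1)\big),\\
U\,[k] &= B\,k\,(U\,k)\,1,\\
V\,[k] &= B\,k\,0\,(V\,k).
\end{aligned}$$
*The resulting program terminates. If $\mathit{Loop} = [\mathit{Loop}]$ is added as well, some ground term rewrites to both $0$ and $1$.*

*Proof.* For termination use the lexicographic path order (Baader and Nipkow 1998). Put the constructors lowest, then the functions of $M \cup Q$ in an order extending the call graph, then $B$, and then $U$ and $V$. Each recursive call has a smaller first argument, so every equation decreases.

Now write $L$ for $\mathit{Loop}$, and put $\beta = B\,L\,(U\,L)\,1$ and $\gamma = B\,L\,0\,(V\,L)$. Since $L \rightarrowtail [L]$, we have $U\,L \rightarrowtail^* \beta$ and $V\,L \rightarrowtail^* \gamma$. Therefore
$$\begin{aligned}
\beta &\rightarrowtail^* e\big(e(\beta,1),\,e(U\,L,1)\big) \rightarrowtail^* e\big(e(\beta,1),\,e(\beta,1)\big) \rightarrowtail^* 0,\\
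\gamma &\rightarrowtail^* e\big(e(\gamma,V\,L),\,e(0,1)\big) \rightarrowtail^* e\big(e(\gamma,\gamma),\,e(0,1)\big) \rightarrowtail^* e(0,1) \rightarrowtail^* 1 .
\end{aligned}$$
So $U\,L \rightarrowtail^* 0$ and $V\,L \rightarrowtail^* 1$. The term $B\,L\,(U\,L)\,(V\,L)$ thus rewrites to $\beta$, and hence to $0$. It also rewrites to $\gamma$, and hence to $1$. ∎

*Proof of Theorem 3.* Assume (1), and let $Q$ be as in (2). Equations for different functions agree, so $M \cup Q$ satisfies the Clash Condition. Theorems 1 and 2 then give (2). Orthogonal programs satisfy the condition, so (2) implies (3). Clearly (3) implies (4). If (1) fails, Lemmas 2 and 3 provide a finite orthogonal client that refutes (4) and has the stated termination property. ∎

For $M = \{E\,x\,x = 0,\ E\,0\,1 = 1\}$, the inconsistent program has no critical pairs and is therefore locally confluent. It is also range-restricted. So for type functions the remaining hypothesis of Duck et al., ground termination, cannot be waived even for the one equation of `Loop`.

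## 5 Deciding the Clash Condition

Agreement quantifies over infinitely many substitutions, but few of them need to be tried.

**Theorem 4 (Decidability).** *Whether two equations agree is decidable in time polynomial in their size as trees. Hence so is the Clash Condition for finite programs.*

*Proof.* Let $l = r$ and $l' = r'$ have total size $N$. A *path* is a word of letters $(f,i)$, each meaning "at symbol $f$, go to argument $i$". A term has the *token* $\pi f$ if the path $\pi$ leads in it to the symbol $f$. Two terms clash exactly when they have tokens $\pi f$ and $\pi g$ with $f \neq g$.

Suppose $\theta, \theta'$ witness disagreement, where $r\theta$ has the token $\pi f$ and $r'\theta'$ has the token $\pi g$. Removing symbols from the substitutions creates no clash on the left. So we may assume that each is the identity or binds one variable to the single branch needed for its token. The witness is then determined by $(\pi, f, g)$. Choose one with $\pi$ shortest.

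Write $\pi = \pi_1\omega$, where $\pi_1$ is the longest prefix of $\pi$ that is a path of $r$ or of $r'$. There are at most $N$ choices for $\pi_1$. Suppose $\omega$ is not empty. Then $\theta$ binds a variable $x$ to a branch $u\omega f$, and $\theta'$ binds a variable $y$ to a branch $u'\omega g$, with $u$ and $u'$ determined by $\pi_1$. Put
$$A = \{au : a \text{ leads to } x \text{ in } l\}, \qquad A' = \{a'u' : a' \text{ leads to } y \text{ in } l'\}.$$
Below, $\alpha$ ranges over $A$ and $\alpha'$ over $A'$. These words have length at most $N$. The term $l\theta$ consists of $l$ and the branches $\alpha\omega f$, and $l'\theta'$ consists of $l'$ and the branches $\alpha'\omega g$. The two do not clash, so always $\alpha \neq \alpha'$.

Call a word $v$ *live* if

- (i) some $\alpha v$ is a path of $l'$, or some $\alpha' v$ is a path of $l$; or
- (ii) for some pair $(\alpha,\alpha')$ the words $\alpha v$ and $\alpha' v$ are *comparable*, meaning that one is a prefix of the other.

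In case (i), $|v| \le N$. In case (ii), one of $\alpha, \alpha'$ extends the other by a non-empty word $z$ with $|z| \le N$, and $v$ is a prefix of $zzz\cdots$. So there are polynomially many live words of each length, and they use only symbols from the equations.

Every proper prefix $v$ of $\omega$ is live. Otherwise replace $\omega$ by $v$. The only new tokens on the left are the $\alpha v f$ and $\alpha' v g$. As $v$ is not live, the other left-hand side has no token with any of these paths. We would thus have a shorter witness.

It remains to bound the length of $\omega$. For a proper prefix $v$ with $|v| > N$, let its *state* consist of its last $N$ letters and the set of pairs $(\alpha,\alpha')$ for which $\alpha v$ and $\alpha' v$ are comparable. All these prefixes lie along one word $zzz\cdots$, so the first component takes at most $N$ values. The second can only shrink as $v$ grows, and does so at most $N^2$ times.

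If two such prefixes had the same state, we could cut out the segment between them without creating a clash on the left:

- Clashes with $l$ or $l'$ involve only the first $N+1$ letters of $\omega$, which are unchanged.
- A pair of branches that is no longer comparable has already diverged without a clash.
- For a comparable pair, one branch is ahead of the other by the same at most $N$ letters at both ends of the cut. The rest of the comparison is therefore unchanged.

This would again give a shorter witness. Hence $|\omega| = O(N^3)$.

So $\omega$ is empty, or is a live word of length $O(N^3)$ followed by one letter. That letter, $f$ and $g$ involve at most three constructors foreign to the equations. These can be renamed injectively to three fixed foreign unary constructors. We are left with polynomially many candidates of polynomial size, each of which can be tested directly. ∎

## 6 Practical Implications for Closed Type Families

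A *closed family* is an ordered list of equations $l_1 = r_1, \ldots, l_n = r_n$ for one function $F$. On values, the first matching equation applies. A reduction rule must say when an equation may also be used on arguments that contain variables or function applications.

### 6.1 The Published Rule

Eisenberg et al. (2014) first *flatten* the target: they replace the function applications in its arguments by variables, using equal variables for equal applications. A matching equation $j$ may be used if every earlier equation is either compatible with it or *apart* from the target. Apart means that its left-hand side does not unify with the flattened target, even by a substitution of infinite types.

**Corollary 1 (Inconsistency).** *The published rule proves* `True ~ False` *for a program whose equations are all left-linear. The same contradiction arises with the standard family*

```
type family Equal a b where { Equal a a = True; Equal a b = False }
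```

*under any rule that reduces* `Equal t t` *to* `True` *for all types* `t`*, and* `Equal True False` *to* `False`*.*

*Proof.* Flattening `Imp t t` yields two identical arguments, so the target is apart from `Imp True False`. Every step of the derivation in Section 1 is therefore permitted. That derivation uses only the reductions `Imp t t ↣ True` and `Imp True False ↣ False`, so it also works with `Equal` in place of `Imp`. ∎

Thus no refinement of apartness can retain both of these reductions for `Equal` in the presence of unrestricted recursion.

### 6.2 A Consistent Rule

Call a pattern instance $l_j\theta = r_j\theta$ of equation $j$ *admissible* if, for every $i \neq j$, one of the following holds.

- (*Agreement*) The instance agrees with equation $i$.
- (*Earlier Equation*) $i < j$, and $l_i$ does not unify with the linearization of $l_j\theta$.
- (*Later Equation*) $i > j$, and $\theta$ maps each variable repeated in $l_j$ to a value.

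The new rule reduces a target only by an admissible instance. By Theorem 4, admissibility can be tested in polynomial time. Every first-match reduction on values is admissible.

**Corollary 2 (Consistency of Closed Families).** *Let $P$ consist of the admissible instances of any number of closed families, together with pairwise agreeing equations for other functions. Then $P$ is consistent and has unique answers, whether or not it terminates.*

*Proof.* By Theorems 1 and 2, it suffices to show that two admissible instances from one family agree. If they come from the same equation, Proposition 1 applies. So let their left-hand sides be $l_i\theta$ and $l_j\theta'$ with $i < j$. If either instance agrees with the other's equation, Proposition 1 applies again.

Otherwise $\theta$ maps the repeated variables of $l_i$ to values, so the linearization of $l_i\theta$ is an instance of $l_i$. Moreover $l_i$ does not unify with the linearization of $l_j\theta'$. The two linearizations therefore do not unify. Hence $l_i\theta$ and $l_j\theta'$ clash, and the instances agree. ∎

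For left-linear families, the Later Equation clause holds for every $i > j$, and compatibility coincides with agreement. One change to the published rule then suffices: linearize the target before testing apartness. Infinitary unification is no longer needed.

### 6.3 The Largest Safe Rule

Call a closed family *exhaustive* if every tuple of values matches one of its equations. Let $G_F$ be the set of ground equations $F\,\bar v = r_j\theta$ given by the first match for each tuple of values $\bar v$. Let $S_F$ be the set of all equations for $F$ that agree with every member of $G_F$.

**Corollary 3 (Optimality).** *For an exhaustive family, $S_F$ is the largest set of equations for $F$ that contains $G_F$ and satisfies the Clash Condition.*

*Proof.* Distinct members of $G_F$ have clashing left-hand sides, so $G_F \subseteq S_F$. Any set with the two stated properties lies in $S_F$ by definition.

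Now let $l = r$ and $l' = r'$ belong to $S_F$, and suppose $l\theta$ and $l'\theta'$ do not clash. Read their variables as $\bot$. Then both lie below $F\,\bar v$ for some values $\bar v$. By exhaustiveness, $G_F$ contains an equation $F\,\bar v = g$. By Lemma 1(b), $r\theta$ and $r'\theta'$ both lie below $g$, so they do not clash. ∎

By Theorem 3, adding any other equation to $G_F$ gives an unsafe module, once the calls on right-hand sides are treated as imports.

For `Equal`, the set $S_F$ consists of `Equal v v = True` for values `v`, and `Equal s t = False` for clashing patterns `s` and `t`. These are exactly its admissible instances. The rule of Section 6.2 is therefore optimal for this family.

## 7 Conclusion and Related Work

Duck et al. (2014) obtain consistency and unique answers for CHR from ground termination, local confluence and range-restrictedness. For type functions we have replaced termination and confluence by one pairwise test. Among modular tests that accept all orthogonal programs, no sound test accepts more.

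Eisenberg et al. (2014) introduced closed families and the conjecture refuted in Corollary 1. Morris and Eisenberg (2017) prove consistency without termination for a different language, in which each function application is guarded by a class constraint asserting that it is defined. Marmaduke, Ingle and Morris (2025) give an interpretation that avoids extending the coercion language. Our results concern the existing design, in which every application is a type. The derivation in Section 1 depends on this, since `U` and `V` are passed as arguments before they have values.

In term rewriting, uniqueness of normal forms is known for systems whose linearizations do not overlap (Klop 1980; de Vrijer 1999), and more generally for Chew's compatible systems (Chew 1981; Mano and Ogawa 2001). Aoto and Toyama (2018) give further criteria. For constructor systems, Chew's hypothesis implies the Clash Condition by Proposition 1. The converse fails, as the agreeing equations $F\,x\,x = x$ and $F\,0\,1 = \mathit{Int}$ show. The earlier criteria are only sufficient, whereas Theorem 3 also gives necessity.

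Kahrs and Smith (2016) state that normal forms are unique whenever the rules do not overlap under infinitary unification. We do not use that statement, and it cannot hold as given. It is contradicted by the derivation in Section 1, with `Imp a a = True` and `Imp True False = False` taken as ordinary rules.

Several of our techniques are borrowed. The model of Section 3.1 is a least-fixed-point construction in a continuous algebra of trees (Goguen et al. 1977), and Section 3.2 uses Zantema's (1995) labelling. Playing a repeated variable against a recursive definition goes back to the non-confluence examples of Huet (1980) and Klop (1980). The nested fixed points of Lemma 3 are modelled on the argument of Plotkin and Simpson against Mal'cev operators in the λ-calculus, reported by Selinger (2003).

Three limits should be noted. First, necessity is a statement about modules. A particular whole program can violate the Clash Condition and still be consistent, for example if it is terminating and confluent. Second, Corollary 1 concerns the published calculus, and we make no claim that a given release of GHC can be led to find the offending proof. Third, we have not treated kinds, roles or injectivity annotations (Stolarek et al. 2015). An exact criterion in the presence of injectivity remains open.
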